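# Tight Worst-Case Sizes of Reduced Objective Sets for Smooth and Convex Objectives on a Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Objective reduction in the sense of Brockhoff and Zitzler (2009) omits objectives while changing Pareto dominance by at most an additive error δ. How many objectives must remain, whatever algorithm is used? We answer this question for 1-Lipschitz objectives on the unit ball of $\mathbb R^n$, $n\ge2$, and for several subclasses. For δ below an absolute constant, the worst case over all finite objective sets is $(\Theta(1)/\delta)^\alpha$, and we determine α for each class.

First, the exponent is $2n$ for Lipschitz, $(3n-1)/2$ for convex, $n$ for smooth, $n-1/2$ for smooth convex, and $n-1$ for well-conditioned convex quadratic objectives. Second, allowing nonnegative weighted sums of objectives improves none of these exponents. Third, allowing arbitrary new objectives that respect dominance improves all of them, to $(n-1)/2$ in every convex class. If only Pareto-optimal solutions are compared, the exponent for omission is unchanged for Lipschitz and smooth objectives, and drops by at most $1/2$ for convex and smooth convex ones.

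**Keywords**

Many-objective optimization, objective reduction, lower bounds, convex objectives, order dimension.

## 1 Motivation

Brockhoff and Zitzler (2009) introduced two objective reduction problems. δ-MOSS asks for a smallest subset of the objectives that preserves dominance up to an error δ, and k-EMOSS asks for the smallest error attainable with a prescribed number of objectives. Their theorems concern the computation of such subsets. How small the subsets can be was studied experimentally, with mixed outcomes: tolerating an error removed almost all objectives on some test problems and gained nothing on others. They also chose to select among the given objectives, because newly constructed ones are harder to interpret. The cost of this choice was not quantified.

Both questions have exact worst-case answers in terms of the number $n$ of decision variables and the regularity of the objectives. For normalized objectives on a Euclidean ball, we contribute:

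- Upper bounds on the size of a reduced objective set that depend neither on the number of given objectives nor on the number of solutions;
- Matching examples in which no objective can be omitted and weighted sums save nothing. In the convex classes, all objectives are perturbations of one sphere function;
- Tight bounds for newly constructed, dominance-respecting objectives. For convex Lipschitz objectives and fixed $n$, selection needs $\Theta(\delta^{-(3n-1)/2})$ objectives in the worst case, whereas construction needs $\Theta(\delta^{-(n-1)/2})$;
- Lower bounds for sets of Pareto-optimal solutions, which are tight without convexity and within $1/2$ in the exponent for convex and smooth convex objectives.

Section 2 reviews related work, and Section 3 states the main theorem. Sections 4 and 5 prove its upper and lower bounds. Section 6 treats Pareto-optimal solutions and the consequences for δ-MOSS and k-EMOSS.

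## 2 Related Work

### 2.1 Objective Reduction

Gal and Leberling (1977) studied redundant linear objectives. Brockhoff and Zitzler (2009) proved that δ-MOSS and k-EMOSS are NP-hard and gave exact and greedy algorithms. They later proposed heuristics for aggregation by weighted sums (Brockhoff and Zitzler, 2010).

The closest recent work is by Karzand (2026), who studies how few linear scores preserve comparisons exactly or within a tolerance. She obtains exact trade-offs when the differences of objective vectors form particular sets, such as boxes and $\ell_p$ balls, and shows that selection is optimal among linear scores for boxes. Our assumptions concern the objectives as functions of the decision variables. To our knowledge, tight bounds under such assumptions have not been given before.

A bound independent of the number of objectives follows from keeping one representative of each group of uniformly close objectives. For convex Lipschitz functions, however, this can require $\exp(\Theta(\delta^{-n/2}))$ groups (Bronshtein, 1976).

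### 2.2 Order Dimension and Convex Approximation

Constructing new objectives is an approximate version of the dimension problem of Dushnik and Miller (1941), and we use their standard example as an obstruction. The dimension of an order on $m\ge4$ points is at most $m/2$ (Hiraguchi, 1951), whereas an irredundant realizer can have $\lfloor m^2/4\rfloor$ members (Maurer and Rabinovitch, 1977). Our bounds for general Lipschitz objectives are the metric counterpart of this gap. The main work lies in the convex classes.

The exponent $(n-1)/2$ is familiar from the approximation of a single convex body by a polytope (Dudley, 1974; Bronshtein and Ivanov, 1975). We borrow their device of projecting a net from a surrounding sphere. Lemma 1 adapts the same idea using the parametrization of Minty (1962), and is related to the kernels of Agarwal et al. (2004). Here, each solution has its own region of dominating solutions, and one objective set must describe all these regions at once.

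## 3 Theoretical Foundations

Which replacements of an objective set should count as reductions, and which objectives do we consider? This section fixes both notions and states the main result.

### 3.1 Selection, Aggregation, and Extraction

Let $X$ be the closed Euclidean unit ball of $\mathbb R^n$, $n\ge2$, and let $\mathcal F$ be a finite set of objectives $f:X\to\mathbb R$, all to be minimized. Write $x\preceq^\delta_{\mathcal F}y$ if $f(x)\le f(y)+\delta$ for all $f\in\mathcal F$. Weak dominance $\preceq_{\mathcal F}$ is the case $\delta=0$.

**DEFINITION 1:** *A set $\mathcal G$ of real functions is a* δ-reduction *of $\mathcal F$ on $A\subseteq X$ if, as relations on $A$,*
$$\preceq_{\mathcal F}\ \subseteq\ \preceq_{\mathcal G}\ \subseteq\ \preceq^\delta_{\mathcal F}.$$
*The minimum size of a δ-reduction is denoted by*

- $\mathrm{sel}_\delta(\mathcal F,A)$ *if $\mathcal G$ must be a subset of $\mathcal F$ (selection);*
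- $\mathrm{sum}_\delta(\mathcal F,A)$ *if its members must be nonnegative weighted sums of members of $\mathcal F$ (aggregation);*
- $\mathrm{ext}_\delta(\mathcal F,A)$ *if its members are unrestricted (extraction).*

Clearly $\mathrm{ext}_\delta\le\mathrm{sum}_\delta\le\mathrm{sel}_\delta$, and all three are monotone in $A$. A subset of $\mathcal F$ is a δ-reduction exactly when it is δ-nonconflicting with $\mathcal F$ in the terminology of Brockhoff and Zitzler (2009). We take δ-MOSS to be the problem of finding a smallest such subset.

The first inclusion is automatic for selection and aggregation. For extraction it is essential, since otherwise an injective function and its negative would always suffice.

Call a pair $(x,y)$ *critical* if $f(x)-f(y)>\delta$ for some $f\in\mathcal F$, and say that $g$ *separates* it if $g(x)>g(y)$. The second inclusion says that every critical pair in $A$ is separated by a member of $\mathcal G$.

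### 3.2 Objective Classes

**DEFINITION 2:** *Let $1\le\beta\le2$.*

- *$\mathcal S_\beta$ consists of the 1-Lipschitz functions $f$ on $X$ that have, at each $z\in X$, a vector $\nabla f(z)$ of norm at most 1 with*
$$|f(z')-f(z)-\langle\nabla f(z),z'-z\rangle|\le|z'-z|^\beta\quad\text{for all }z'\in X.$$
- *$\mathcal C_\beta$ consists of the convex members of $\mathcal S_\beta$.*
- *$\mathcal Q$ consists of the functions $\frac12\langle z,Qz\rangle+\langle b,z\rangle$, where $Q$ is symmetric with eigenvalues in $[\frac14,\frac12]$ and $|b|\le\frac12$.*

The class $\mathcal S_1$ contains every 1-Lipschitz function, as one may take the zero vector for $\nabla f(z)$. We call the members of $\mathcal S_2$ smooth. Note that $\mathcal Q\subseteq\mathcal C_\beta\subseteq\mathcal C_1$.

**THEOREM 1:** *There are absolute constants $0<c<1<C$ such that the following holds for all $n\ge2$ and $\beta\in[1,2]$. Choose a class and a measure $\rho\in\{\mathrm{sel},\mathrm{sum},\mathrm{ext}\}$, and let α be the corresponding entry of the table.*

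| Class | Selection and aggregation | Extraction |
|---|---|---|
| $\mathcal S_\beta$ | $2n/\beta$ | $n/\beta$ |
| $\mathcal C_\beta$ | $n/\beta+(n-1)/2$ | $(n-1)/2$ |
| $\mathcal Q$ | $n-1$ | $(n-1)/2$ |

*(i) If $0<\delta\le1$, then $\rho_\delta(\mathcal F,X)\le(C/\delta)^\alpha$ for every finite subset $\mathcal F$ of the class.*

*(ii) If $0<\delta\le c$, then $\rho_\delta(\mathcal F,A)\ge(c/\delta)^\alpha$ for some finite subset $\mathcal F$ of the class and some finite $A\subset X$.*

In the proofs, all implied constants are absolute. Since $n/4\le\alpha\le2n$, it suffices to prove upper bounds $2^{O(n)}\delta^{-\alpha}$ and lower bounds $2^{-O(n)}\delta^{-\alpha}$.

We use three elementary facts. First, a ball of radius $R$ in $\mathbb R^d$ contains an $r$-separated set, that is, one with pairwise distances at least $r$, of size at least $(R/r)^d$. For $r\le R$, the ball has an $r$-net of size at most $(3R/r)^d$, and its boundary sphere has one of size at most $2d(3R/r)^{d-1}$. These bounds follow by comparing volumes.

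Second, every $f\in\mathcal C_1$ has a subgradient of norm at most 1 at every point of $X$. At boundary points, take a limit of interior subgradients.

Third, for $f\in\mathcal S_\beta$ and $0<\tau\le1$,
$$|f(z')-f(z)-\langle\nabla f(z),z'-z\rangle|\le\tau+L_\tau|z'-z|^2,\qquad L_\tau:=\tau^{1-2/\beta}\ge1. \tag{1}$$
Indeed, $t^\beta>\tau$ implies $t^{\beta-2}\le L_\tau$.

## 4 Constructing Small Objective Sets

This section proves Theorem 1(i). The bounds for selection imply those for aggregation.

### 4.1 Approximating an Upper Envelope

**LEMMA 1:** *Let $Z$ be the product of the unit balls of $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$, and let $\Lambda_1,\Lambda_2\ge\eta>0$. Let $\mathcal H$ be a nonempty family of functions on $Z$ with finite pointwise supremum $h$. Suppose that for every $H\in\mathcal H$ and $z=(z_1,z_2)\in Z$ there are vectors $p_j$ with $|p_j|\le\Lambda_j$ and*
$$H(z')\ge H(z)+\sum_{j=1}^2\big(\langle p_j,z_j'-z_j\rangle-\Lambda_j|z_j'-z_j|^2\big)-\eta\quad\text{for all }z'\in Z.$$
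*Then some subfamily of size at most $\prod_j(144\Lambda_j/\eta)^{d_j/2}$ has pointwise maximum at least $h-6\eta$.*

PROOF: For each $z$, choose $H_z\in\mathcal H$ with $H_z(z)\ge h(z)-\eta$, and let $p_j(z)$ be its vectors at $z$. The point $\phi_j(z):=p_j(z)+3\Lambda_jz_j$ lies in the ball of radius $4\Lambda_j$. Round it to a nearest point of a $\sqrt{\Lambda_j\eta}$-net of that ball. The two rounded values divide $Z$ into at most $\prod_j(144\Lambda_j/\eta)^{d_j/2}$ groups. Keep $H_z$ for one $z$ in each group.

Let $z'$ be in the group of $z$. Put $\Delta_j=z_j'-z_j$ and $\psi_j=\phi_j(z')-\phi_j(z)$, so that $|\psi_j|^2\le4\Lambda_j\eta$. Applying the hypothesis at both points gives
$$\begin{aligned}
h(z')-H_z(z')&\le\big(h(z')-H_z(z')\big)+\big(h(z)-H_{z'}(z)\big)\\
&\le4\eta+\sum_j\big(\langle p_j(z')-p_j(z),\Delta_j\rangle+2\Lambda_j|\Delta_j|^2\big)\\
&=4\eta+\sum_j\big(\langle\psi_j,\Delta_j\rangle-\Lambda_j|\Delta_j|^2\big)\\
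&\le4\eta+\sum_j\frac{|\psi_j|^2}{4\Lambda_j}\le6\eta.\qquad\square
\end{aligned}$$

### 4.2 Selection without Convexity

For $\mathcal F\subseteq\mathcal S_\beta$, apply Lemma 1 to the functions $f(x)-f(y)$ on $X\times X$. By (1) with $\tau=\delta/12$, we may take $\eta=2\tau$ and $\Lambda_1=\Lambda_2=L_\tau$. The envelope exceeds $\delta=6\eta$ at every critical pair, so a retained objective separates that pair. At most $72^n(12/\delta)^{2n/\beta}$ objectives are retained.

### 4.3 Selection of Convex Objectives

Only the sign of $f(x)-f(y)$ matters for separation. This allows us to rescale supporting hyperplanes so that they share their slope in one direction, which removes one variable from the envelope.

Let $\mathcal F\subseteq\mathcal C_\beta$. Fix a 1-net $E$ of the unit sphere with $|E|=2^{O(n)}$. For each vector $a$ there is an $e\in E$ with $\langle a,e\rangle\ge|a|/2$.

For every critical pair $w=(x,y)$, choose $f_w\in\mathcal F$ with $f_w(x)-f_w(y)>\delta$, and a subgradient $a_w$ of $f_w$ at $x$ with $|a_w|\le1$. Then $\delta<\langle a_w,x-y\rangle\le2|a_w|$. Assign to $w$ a *type* $(\varepsilon,e)$ with $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ and $e\in E$ such that
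$$\varepsilon/2<|a_w|\le\varepsilon,\qquad\langle a_w,e\rangle\ge|a_w|/2.$$
It follows that $\varepsilon>\delta/2$ and that $\lambda_w:=\varepsilon/(4\langle a_w,e\rangle)$ lies in $[\frac14,1]$.

Fix a type. For each $w=(x,y)$ of this type, define
$$H_w(s,y'):=\lambda_w\big(f_w(x)+\langle a_w,s-x\rangle-f_w(y')\big)$$
for $s$ in the unit ball of $e^\perp$ and $y'\in X$. These functions are bounded by 4. For $x'=s+te\in X$, convexity gives
$$\lambda_w\big(f_w(x')-f_w(y')\big)\ge H_w(s,y')+\varepsilon t/4, \tag{2}$$
with equality if $x'=x$.

Each $H_w$ is affine in $s$ with slope at most ε. By (1), Lemma 1 applies with
$$\eta=\delta/24,\qquad(d_1,\Lambda_1)=(n-1,\varepsilon),\qquad(d_2,\Lambda_2)=(n,L_\eta).$$
Keep $f_v$ for every retained function $H_v$.

Now let $w=(s+te,y)$ be any critical pair of this type. The equality case of (2) gives $H_w(s,y)+\varepsilon t/4>\delta/4=6\eta$. Hence $H_v(s,y)+\varepsilon t/4>0$ for a retained $v$, and $f_v$ separates $w$ by (2).

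Summed over all types, the number of retained objectives is at most
$$|E|\cdot12^n\eta^{-n/\beta}\sum_{i\ge0}\Big(\frac{144\cdot2^{-i}}{\eta}\Big)^{(n-1)/2}=2^{O(n)}\delta^{-n/\beta-(n-1)/2}.$$
The series is at most four times its first term because $n\ge2$.

### 4.4 Selection of Quadratic Objectives

For quadratics, the comparison of $x$ and $y$ depends only on the oriented line through them and on their midpoint. This removes two variables.

Let $\mathcal F\subseteq\mathcal Q$, and let $(x,y)$ be critical. Choose $e\in E$ with $\ell:=\langle x-y,e\rangle\ge|x-y|/2$. Put $v=(x-y)/\ell$ and $t=\langle(x+y)/2,e\rangle$. Then $0<\ell\le2$, $|v|\le2$, and $|t|\le1$. We can therefore write
$$v=e+2z_1,\qquad(x+y)/2=tv+3z_2$$
with $z_1,z_2$ in the unit ball of $e^\perp$. An objective $f$ with coefficients $(Q,b)$ satisfies
$$f(x)-f(y)=\ell\langle v,Qv\rangle\big(t+H_f(z_1,z_2)\big),\qquad H_f(z_1,z_2):=\frac{\langle v,3Qz_2+b\rangle}{\langle v,Qv\rangle}.$$
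The factor $\ell\langle v,Qv\rangle$ lies in $(0,4]$, so $t+\max_fH_f(z_1,z_2)>\delta/4$.

On the whole product of unit balls, $|v|\le\sqrt5$ and the denominator of $H_f$ is at least $1/4$. The gradient and the Hessian of $H_f$ are thus bounded in operator norm by an absolute constant $\Lambda\ge1$. For each $e$, apply Lemma 1 with $\eta=\delta/24$ and $\Lambda_1=\Lambda_2=\Lambda$. A retained objective has $t+H_f>0$ and separates $(x,y)$. In total, at most $|E|(144\Lambda/\eta)^{n-1}$ objectives are retained.

### 4.5 Extraction

Let $D(y)=\{z\in X:z\preceq_{\mathcal F}y\}$, a compact set containing $y$. For a reference point $u\in\mathbb R^n$, define
$$g_u(y):=-\operatorname{dist}(u,D(y)).$$
If $x\preceq_{\mathcal F}y$, then $D(x)\subseteq D(y)$ and $g_u(x)\le g_u(y)$. These functions therefore respect dominance, although they need not belong to the class of $\mathcal F$.

Let $f(x)-f(y)>\delta$ for some $f\in\mathcal F$. Since $x\in D(x)$ and $D(y)$ is compact, $g_u$ separates $(x,y)$ whenever
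$$|z-u|^2-|x-u|^2=|v|^2-2\langle u-x,v\rangle \tag{3}$$
is positive for all $z=x+v\in D(y)$. Each such $z$ satisfies $f(z)-f(x)<-\delta$.

*The class $\mathcal S_\beta$.* Put $\tau=\delta/2$ and $a=\nabla f(x)$. By (1), $\langle a,v\rangle<L_\tau|v|^2-\tau$. As reference points, take a $(\tau^{1/\beta}/2)$-net of the ball of radius 2, of size $2^{O(n)}\delta^{-n/\beta}$. It contains a point $u=x+a/(4L_\tau)+\xi$ with $|\xi|\le\tau^{1/\beta}/2$. For this point, (3) is strictly larger than
$$\frac{|v|^2}{2}+\frac{\tau}{2L_\tau}-2\langle\xi,v\rangle\ge\frac{\tau^{2/\beta}}2-2|\xi|^2\ge0.$$

*The convex classes.* Let $a$ be a subgradient of $f$ at $x$ with $|a|\le1$. Then $\langle a,v\rangle<-\delta$. In particular $a\ne0$, and $|x+ta|=2$ for some $t\ge1$. As reference points, take a $\sqrt\delta$-net of the sphere of radius 2, of size $2^{O(n)}\delta^{-(n-1)/2}$. It contains a point $u=x+ta+\xi$ with $|\xi|^2\le\delta$. Now (3) is larger than
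$$|v|^2+2\delta-2\langle\xi,v\rangle\ge2\delta-|\xi|^2>0.$$
This completes the proof of Theorem 1(i). □

## 5 Irreducible Objective Sets

This section proves Theorem 1(ii). Throughout, δ is smaller than a suitable absolute constant.

### 5.1 Two Obstructions

**LEMMA 2:** *Let $\mathcal F=\{f_1,\dots,f_N\}$, and let $A$ contain points $x_i,y_i$ with $\mu_i:=f_i(x_i)-f_i(y_i)>\delta$ for all $i$.*

*(a) If $f_j(x_i)-f_j(y_i)\le-\mu_i$ whenever $j\ne i$, then $\mathrm{sum}_\delta(\mathcal F,A)=\mathrm{sel}_\delta(\mathcal F,A)=N$.*

*(b) If $x_j\preceq_{\mathcal F}y_i$ whenever $j\ne i$, then $\mathrm{ext}_\delta(\mathcal F,A)=N$.*

PROOF: All $N$ pairs are critical, so it suffices to show that no admissible function separates two of them. In (a), if $\sum_jw_jf_j$ separates pair $i$, then $w_i>\sum_{j\ne i}w_j$. This holds for at most one $i$. In (b), a dominance-respecting $g$ that separates pairs $i\ne j$ would satisfy $g(x_i)>g(y_i)\ge g(x_j)>g(y_j)\ge g(x_i)$. □

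### 5.2 Smooth and Convex Objectives

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,-\frac14]$ and 1 on $[\frac14,\infty)$. Below, χ is evaluated at the last coordinate $z_n$. Let κ be the absolute constant from Lemma 3, and put
$$\gamma=2\delta/\kappa\le1,\qquad r=(2\gamma)^{1/\beta},\qquad d=\sqrt{32\gamma}.$$
Let $B$ be the ball of radius $1/8$ around $(0,\dots,0,-\frac12)$. For $y\in B$, $x\in-B$, and a unit vector $u$, define
$$f_{x,y}(z)=\kappa\Big[(1-\chi)|z-y|^\beta+\chi\cdot\big(\gamma-|z-x|^\beta\big)\Big], \tag{4}$$
$$\tilde f_{u,y}(z)=\tfrac14|z|^2+\kappa\Big[(1-\chi)|z-y|^\beta+\chi\cdot\big(\gamma-|z|^2+\langle u,z\rangle^2\big)\Big]. \tag{5}$$

**LEMMA 3:** *There is an absolute constant $\kappa>0$ such that, for all $\gamma\in[0,1]$, the functions (4) and (5) belong to $\mathcal S_\beta$ and $\tilde f_{u,y}(z)-\frac18|z|^2$ is convex.*

The proof is in Appendix A. Let $Y\subset B$ be $r$-separated with $|Y|\ge(8r)^{-n}$.

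**Example 1** ($\mathcal S_\beta$). Take the objectives $f_{x,y}$ with $x\in-Y$ and $y\in Y$. For $x'\in-Y$ and $y'\in Y$,
$$f_{x,y}(x')-f_{x,y}(y')=\kappa\big(\gamma-|x-x'|^\beta-|y-y'|^\beta\big).$$
This equals $2\delta$ if $(x',y')=(x,y)$ and is at most $-2\delta$ otherwise. By Lemma 2(a), selection and aggregation need $|Y|^2\ge2^{-O(n)}\delta^{-2n/\beta}$ objectives.

The subfamily $\{f_{-y,y}:y\in Y\}$, with the pairs $(-y,y)$, satisfies Lemma 2(b). For this subfamily, extraction needs $|Y|\ge2^{-O(n)}\delta^{-n/\beta}$ objectives.

To obtain convex objectives, we place the two points of each pair on a common sphere around the origin. The term $\frac14|z|^2$ in (5) then supplies convexity and cancels in every comparison that we use.

**Example 2** ($\mathcal C_\beta$). Let $U$ be a $d$-separated set of unit vectors with $u_n\ge\sqrt3/2$. Lifting a separated set from the ball of radius $1/2$ in $\mathbb R^{n-1}$ gives $|U|\ge(2d)^{-(n-1)}$. To each $(u,y)\in U\times Y$, assign the objective $\tilde f_{u,y}$ and the pair $(|y|u,\,y)$.

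Since $|y|\ge3/8$, the last coordinate of $|y|u$ exceeds $1/4$. Consequently,
$$\tilde f_{u,y}(|y'|u')-\tilde f_{u,y}(y')=\kappa\Big(\gamma-|y'|^2\big(1-\langle u,u'\rangle^2\big)-|y-y'|^\beta\Big). \tag{6}$$
As $0\le\langle u,u'\rangle\le1$, we have
$$|y'|^2\big(1-\langle u,u'\rangle^2\big)\ge\tfrac18\big(1-\langle u,u'\rangle\big)=\tfrac1{16}|u-u'|^2.$$
Thus (6) equals $2\delta$ if $(u',y')=(u,y)$, and it is at most $-2\delta$ if $|u-u'|\ge d$ or $|y-y'|\ge r$. By Lemma 2(a), selection and aggregation need
$$|U||Y|\ge2^{-O(n)}\delta^{-n/\beta-(n-1)/2}$$
objectives.

The objectives of Example 2 are uniformly strongly convex. For $\beta=2$, both examples consist of $C^\infty$ functions whose derivatives of each order are bounded independently of δ. Hence neither strong convexity nor bounds on a fixed number of further derivatives lower the respective exponents.

### 5.3 Quadratic Objectives

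For a fixed pair, $f(x)-f(y)$ is a linear functional of the coefficients $(Q,b)$. We choose pairs whose functionals lie on the boundary of a circular cone, where each can be cut off from the others.

**Example 3** (selection and aggregation in $\mathcal Q$). Let $v$ be a unit vector, and let $q\perp v$ with $|q|\le1/2$. Put
$$t=\sqrt{(1+|q|^2/2)/15}<0.28,\qquad x=q+(\tfrac12-t)v,\qquad y=q-(\tfrac12+t)v.$$
Both points lie in $X$. Using the Frobenius inner product on matrices, we have $f(x)-f(y)=\langle(Q,b),\Phi\rangle$, where
$$\Phi=\Big(\tfrac12(vq^{\mathsf T}+qv^{\mathsf T})-t\,vv^{\mathsf T},\ v\Big).$$
The choice of $t$ gives $|\Phi|^2=|q|^2/2+t^2+1=16t^2$. Hence $1\le|\Phi|\le2$ and $\langle(I,0),\Phi\rangle=-t=-|\Phi|/4$.

Let $\hat\Phi=\Phi/|\Phi|$ and $\sigma=11\delta\le1/3$. Assign to the pair the objective with coefficients
$$(Q,b)=\big(\tfrac38I,0\big)+\tfrac3{32}(1+\sigma)\hat\Phi.$$
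The second term has norm at most $1/8$, so this objective lies in $\mathcal Q$. At any pair $(x',y')$ of the same form,
$$f(x')-f(y')=\tfrac3{32}|\Phi'|\Big(\sigma-\tfrac{1+\sigma}2|\hat\Phi-\hat\Phi'|^2\Big).$$
Since $\frac3{32}\sigma>\delta$, Lemma 2(a) applies to every family of pairs whose vectors $\hat\Phi$ are $2\sqrt\sigma$-separated.

It remains to find a large such family. From $\hat\Phi=(M,w)$ we recover
$$v=w/|w|,\qquad q=2(I-vv^{\mathsf T})Mv/|w|.$$
Since $|w|\ge1/2$, this map is Lipschitz with an absolute constant $K$. The first $n-1$ coordinates $(\bar v,\bar q)$ of $v$ and $q$ can be any point of the ball of radius $1/4$ in $\mathbb R^{2n-2}$: complete them by $v_n=\sqrt{1-|\bar v|^2}$ and $q_n=-\langle\bar v,\bar q\rangle/v_n$. A $2K\sqrt\sigma$-separated subset of that ball yields at least
$$(8K\sqrt\sigma)^{-(2n-2)}=2^{-O(n)}\delta^{-(n-1)}$$
pairs, as required.

**Example 4** (extraction in the convex classes). Let $S$ be a $7\sqrt\delta$-separated set of at least $(7\sqrt\delta)^{-(n-1)}$ unit vectors, lifted from the unit ball of $\mathbb R^{n-1}$. For $s\in S$, put
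$$f_s(z)=\tfrac14|z|^2-(\tfrac18+\delta)\langle s,z\rangle,\qquad x_s=-s/2,\qquad y_s=s.$$
These objectives lie in $\mathcal Q\subseteq\mathcal C_\beta$, and
$$f_s(x_{s'})-f_s(y_{s''})=\tfrac32\delta-(\tfrac18+\delta)\big(\tfrac14|s-s'|^2+\tfrac12|s-s''|^2\big).$$
This exceeds δ if $s=s'=s''$. If $s'\ne s''$, then one of them differs from $s$, and the value is at most $\frac32\delta-\frac{49}{32}\delta<0$. By Lemma 2(b), extraction needs $|S|$ objectives.

The four examples cover every entry of the table and prove Theorem 1(ii). □

## 6 Applications

### 6.1 Sets of Pareto-Optimal Solutions

In decision making, objectives are typically reduced on a set of nondominated solutions. For $\mathcal S_\beta$ and $\mathcal C_\beta$, this restriction helps little in the worst case.

**THEOREM 2:** *There is an absolute constant $c>0$ such that the following holds for all $n\ge2$, $\beta\in[1,2]$, and $0<\delta\le c$. In each case below, there are a finite set $\mathcal F$ and a finite set $A$ of solutions, all Pareto-optimal in $X$ with respect to $\mathcal F$, such that*

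*(a) $\mathcal F\subseteq\mathcal S_\beta$ and $\mathrm{sel}_\delta(\mathcal F,A)\ge(c/\delta)^{2n/\beta}$;*

*(b) $\mathcal F\subseteq\mathcal C_\beta$ and $\mathrm{sel}_\delta(\mathcal F,A)\ge(c/\delta)^{n/\beta+(n-2)/2}$.*

The proof, given in Appendix B, adds auxiliary objectives whose ranges may be very small. Part (a) matches Theorem 1. In part (b), the exponent is $1/2$ below the upper bound, and we have not closed this gap.

### 6.2 Consequences for δ-MOSS and k-EMOSS

**COROLLARY 1:** *Fix a class from Theorem 1, and let α be its selection exponent.*

*(a) For every budget $\mathtt k\ge1$, the supremum of the optimal k-EMOSS error over all instances from the class lies between $\frac c2\mathtt k^{-1/\alpha}$ and $2C\,\mathtt k^{-1/\alpha}$.*

*(b) On $m$ solutions, with objectives from the class and $0<\delta\le1$, the greedy Algorithm 2 of Brockhoff and Zitzler (2009) returns at most $(1+2\ln m)(C/\delta)^\alpha$ objectives.*

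PROOF: For the lower bound in (a), apply Theorem 1(ii) with $\delta=\frac c2\mathtt k^{-1/\alpha}$. For the upper bound, apply Theorem 1(i) with $\delta=C\mathtt k^{-1/\alpha}$ if this value is at most 1. Otherwise, use that no error exceeds 2.

For (b), each step of that algorithm chooses an objective that leaves the fewest critical pairs unseparated. It is therefore the greedy set cover algorithm on at most $m^2$ elements. On $M$ elements, the greedy cover is at most $1+\ln M$ times the optimum (Chvátal, 1979). □

## 7 Conclusion

We have determined the worst-case size of a δ-reduction for Lipschitz, smooth, convex, and well-conditioned quadratic objectives on a ball, up to an absolute constant factor in δ. The upper bounds hold for any number of given objectives. The lower bounds apply to every method that omits objectives or combines them with nonnegative weights, regardless of its running time.

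The results also quantify the cost of keeping objectives interpretable. For fixed $n$, in both $\mathcal S_\beta$ and $\mathcal C_\beta$, the worst-case size for selection exceeds that for extraction by a factor of order $\delta^{-n/\beta}$. The exact exponent for convex objectives on sets of Pareto-optimal solutions remains open.

## Appendix A Regularity of the Examples

PROOF OF LEMMA 3: Let $P$ denote either square bracket in (4) or (5). It is a sum of products of bounded Lipschitz functions, so it is Lipschitz with an absolute constant. For $\beta>1$, the standard inequality
$$\big||a|^{\beta-2}a-|b|^{\beta-2}b\big|\le2^{2-\beta}|a-b|^{\beta-1}$$
and the product rule show that $\nabla P$ is Hölder continuous with exponent $\beta-1$ and an absolute constant. Integrating along segments gives the remainder bound of Definition 2 up to an absolute factor. For $\beta=1$, the Lipschitz bound suffices. Hence $2\kappa P\in\mathcal S_\beta$ for all sufficiently small absolute κ.

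The class $\mathcal S_\beta$ is convex and contains 0. It also contains $\frac12|z|^2$, because $t^2/2\le t^\beta$ for $0\le t\le2$. Averaging $2\kappa P$ with these two functions gives (4) and (5), respectively.

Now let $P$ be the bracket in (5). On $\{z_n<-1/4\}$, it equals the convex function $|z-y|^\beta$. On $\{z_n>-5/16\}$, we have $|z-y|\ge1/16$ because $y_n\le-3/8$. There, $P$ is twice differentiable and the operator norm of its Hessian is bounded by an absolute constant. For small κ, the function $\frac18|z|^2+\kappa P$ is thus convex on both regions. They form a relatively open cover of $X$, and a locally convex function on a convex set is convex. □

## Appendix B Lower Bounds for Pareto-Optimal Solutions

PROOF OF THEOREM 2: In both parts, we start from $N$ objectives and $N$ pairs of interior points with
$$f_i(x_i)-f_i(y_i)>\delta,\qquad f_j(x_i)<f_j(y_i)\quad(j\ne i). \tag{7}$$
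These strict inequalities survive small movements of the points, so we can make all $2N$ points distinct. Let $A$ be the resulting set.

For each $p\in A$, we will add an objective $g_p$ whose unique minimizer in $X$ is $p$, and which satisfies $g_p(x_i)\le g_p(y_i)$ whenever $y_i\ne p$. Then every point of $A$ is Pareto-optimal. Each objective separates at most one of the $N$ critical pairs, so $\mathrm{sel}_\delta\ge N$. Both requirements on $g_p$ are invariant under positive scaling. It therefore suffices to construct $g_p$ with a Lipschitz gradient, and convex in part (b), and then to scale it into the class.

(a) Start from Example 1. Let $g_p$ be a $C^\infty$ function with unique minimizer $p$ that is constant outside a neighborhood containing no other point of $A$.

(b) *Choosing the pairs.* We modify Example 2 so that each pair lies in a hyperplane $z_1=jr$, $j\in\mathbb Z$. Let $Y$ consist of the points $y$ with $y_1\in r\mathbb Z\cap[-\frac1{16},\frac1{16}]$ whose other coordinates range over a fixed $r$-separated subset of the ball of radius $1/16$ around $(0,\dots,0,-\frac12)\in\mathbb R^{n-1}$. Then $Y\subset B$, and we can arrange $|Y|\ge(16r)^{-n}$.

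For $y\in Y$, let $U_y$ consist of the unit vectors with $u_1=y_1/|y|$ and $u_n>0$ for which $(u_2,\dots,u_{n-1})$ ranges over a fixed $d$-separated subset of the ball of radius $1/4$ in $\mathbb R^{n-2}$. For $n=2$, this is a single vector. We can arrange $|U_y|\ge(4d)^{-(n-2)}$. Since $|u_1|\le1/6$, we have $u_n\ge\sqrt3/2$.

Two distinct indices $(u,y)$ and $(u',y')$ satisfy $|y-y'|\ge r$ or $|u-u'|\ge d$. By (6), the objectives $\tilde f_{u,y}$ and the pairs $(|y|u,y)$ satisfy (7), with
$$N\ge2^{-O(n)}\delta^{-n/\beta-(n-2)/2}.$$
Both points of a pair have the same first coordinate $jr$. We call $j$ their *layer*.

*Perturbing the points.* Move the points slightly within their hyperplanes to make them distinct. Then add $\theta(z_2^2+\dots+z_n^2)$ to the first coordinate of each point $z$, where $0<\theta<r/100$. Choose all movements so small that the points stay in $X$, (7) persists, and the last coordinate of $x_i$ still exceeds that of $y_i$ by at least $1/2$. Each layer now lies on a paraboloid, so none of its points is in the convex hull of its other points.

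Consider the linear functions $\ell_\pm(z)=\pm z_1-\frac r4z_n$. Between points of different layers, $\ell_+$ is larger in the higher layer and $\ell_-$ is larger in the lower layer, because $r-r/2-\theta>0$. Also, $\ell_\pm(x_i)<\ell_\pm(y_i)$, because $r/8>\theta$. Perturb both linear functions slightly so that they keep these properties and are injective on $A$.

*Constructing $g_p$.* List the points of $A$ as $p_1,\dots,p_{2N}$ in the following order:

1. the point $p$;
2. the other points $x_i$ in its layer, followed by the other points $y_i$ in its layer;
3. the points in higher layers, by increasing $\ell_+$;
4. the points in lower layers, by increasing $\ell_-$.

Then $x_i$ precedes $y_i$ unless $y_i=p$. Moreover, $p_{l+1}$ never lies in $K_l:=\operatorname{conv}\{p_1,\dots,p_l\}$. In step 2, this holds because the layer lies on a paraboloid. In steps 3 and 4, the new point has a larger value of $\ell_+$ or $\ell_-$, respectively, than all its predecessors.

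Define
$$g_p(z)=\sum_{l=1}^{2N-1}w_l\operatorname{dist}(z,K_l)^2$$
with positive weights $w_l$. This function is convex, has a Lipschitz gradient, and vanishes only at $p$. The value $g_p(p_l)$ depends only on $w_1,\dots,w_{l-1}$, and $\operatorname{dist}(p_{l+1},K_l)>0$. We can therefore choose the weights successively so that $g_p(p_{l+1})>g_p(p_l)$ for all $l$. Then $g_p(x_i)<g_p(y_i)$ unless $y_i=p$, as required. □
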